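# Worst-case bounds on the quality of the fixed-points that max-product reaches

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Markov Random Field (MRF) with non-negative log-potentials, a max-product fixed point can be worth a vanishing fraction of the optimum. We prove that on binary pairwise MRFs the algorithm never reaches such a fixed point from uniform variable-to-function messages. Whenever it converges, it returns at least $1/3$ of the optimum, on every graph, and this constant is tight. If the schedule and the damping are arbitrary, the tight constant is $1/4$. We then obtain a constant-factor guarantee for the sum-product estimate of the log-partition function. Finally, we show that max-product has no constant guarantee once variables take three values or potentials involve three variables.

## 1 Introduction

Finding the maximum a posteriori (MAP) assignment of a Markov Random Field (MRF) is a basic task in vision [1], decoding [2] and multi-agent coordination [3]. It is NP-hard already for binary variables and pairwise potentials, a class that contains all Ising models. A common approximate method is max-product belief propagation [4].

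Max-product is exact on trees. Conditions for its correctness are also known for single cycles [5], matchings [6], independent sets [7] and, with damping, particular graphs with several cycles [8]. Further guarantees hold for tree-reweighted methods [9, 10], which are different algorithms. For ordinary max-product on general MRFs, Wainwright et al. [11] bound the error of a fixed point once it has been computed, and Weiss and Freeman [12] prove that fixed points are optimal in a large neighbourhood. From the latter result, Vinyals et al. [13] (see also [14]) derive guarantees that are available in advance. With non-negative log-potentials, a fixed point attains at least $1/(n-2)$ of the optimum on any graph with $n$ variables, and at least $1/3$ on square grids.

No analysis that covers all fixed points can give a constant guarantee, because there are binary MRFs with fixed points of quality $O(1/n)$. However, a user of max-product only meets the fixed point that the algorithm reaches, and this one may be much better.

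Here we determine the worst-case quality of that fixed point. We assume that log-potentials are non-negative and that variable-to-function messages start uniform.

| Model | Algorithm | Worst-case quality at convergence |
|---|---|---|
| binary, pairwise | synchronous max-product | exactly $1/3$ (theorem 5) |
| binary, pairwise | max-product, any schedule and damping | exactly $1/4$ (theorem 6) |
| binary, pairwise | sum-product, any schedule and damping | at least $1/16$ of $\log Z$ (theorem 7) |
| three values, or arity three | synchronous max-product | $O(1/n)$ (proposition 8) |

Thus, for binary variables, the guarantee that [13] gives on grids holds on every graph. To our knowledge, these are the first constant-factor guarantees for ordinary belief propagation on this whole class of models. We do not claim that the algorithm converges, but the inequality behind the constant $1/4$ holds at every iteration of every run. Our aim is to explain max-product itself: a random assignment attains $1/4$ in expectation, and semidefinite programming attains considerably more [15].

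The closest precedent is due to Sanghavi et al. [7]. For independent sets, they show that uninformative initial messages exclude incorrect fixed points, treating odd and even iterations separately. Our proof has two further ingredients: (i) lower bounds on messages that the updates preserve, as used for ferromagnets in [16, 17]; and (ii) a classical way of dividing edge weights between endpoints [18, 19]. We use (ii) to construct (i) in models with arbitrary interactions, whose updates are not monotone.

## 2 Overview

### 2.1 Runs of the max-sum algorithm

A pairwise MRF on a finite graph $G=\langle V,E\rangle$ with $n=|V|$ is a distribution $p(y)=e^{\theta(y)}/Z$, where

$$\theta(y)=\sum_{v\in V}\theta_v(y_v)+\sum_{uv\in E}\theta_{uv}(y_u,y_v).$$

As in [13], all potentials $\theta_v,\theta_{uv}$ are finite and non-negative. We write $x^*$ for a maximizer of $\theta$, not necessarily unique, and call $\theta(x)/\theta(x^*)$ the quality of $x$. Variables are binary unless stated otherwise.

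In the logarithmic domain max-product is called max-sum. Variable $u$ sends a message $q_{uv}$ to the function on edge $uv$, which sends a message $m_{uv}$ to variable $v$:

$$q_{uv}(y_u)\leftarrow\theta_u(y_u)+\sum_{i\in N(u)\setminus v}m_{iu}(y_u),\qquad m_{uv}(y_v)\leftarrow\max_{y_u}\big[\theta_{uv}(y_u,y_v)+q_{uv}(y_u)\big].\tag{1}$$

Here $N(u)$ is the set of neighbours of $u$, and messages matter only up to additive constants. The belief of $v$ is $b_v=\theta_v+\sum_{u\in N(v)}m_{uv}$. Sum-product replaces $\max$ by $\log\sum\exp$.

**Definition 1** (Runs). *A run starts with $q=0$ and with the messages $m$ computed from it. At each step, every message in some chosen set is replaced by a convex combination of its current value and its update in equation 1. The sets (the schedule) and the coefficients (the damping) are arbitrary. The run converges if its messages tend to a fixed point of equation 1. The standard run is synchronous and undamped: $q^0=0$, and for $t\ge1$ it computes $m^t$ from $q^{t-1}$, and then $q^t$ and $b^t$ from $m^t$.*

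This is the usual flooding initialization on a factor graph [2]. Some presentations, including [13], start from $m=0$, which amounts to $q_{uv}=\theta_u$. The two conventions coincide once unary potentials are merged into pairwise ones. Without that merging the difference matters, as section 4.4 shows.

**Definition 2** (Fixed-point assignment). *An assignment $x^{MS}$ is an assignment of a max-sum fixed point if it maximizes every belief, and $\theta(x^{MS})$ cannot be increased by flipping a single variable whose belief is tied.*

Without ties this is the usual decoding. With ties, it is obtained by flipping tied variables for as long as $\theta$ increases. Some tie-breaking rule is needed even on a single edge that rewards disagreement.

### 2.2 Bounds for arbitrary fixed points

The bounds in [13] rest on the following result of [12]. An untied fixed-point assignment cannot be improved by changing a set of variables that induces at most one cycle per component. This property does not depend on how the fixed point was found, and the next example shows how much this costs.

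Our examples use *indicator MRFs*. In these, every unary potential is $2$ at value $0$ and zero elsewhere. Every edge $uv$ has a *type* $(s_u,s_v)$, and its potential is $1$ on that pair of values and zero elsewhere. Up to a constant, a max-sum message $m_{uv}$ then equals some $r_{uv}\in[0,1]$ at $s_v$ and zero elsewhere. A run starts with all $r_{uv}=1$. By equation 1, recomputing $q_{uv}$ and then $m_{uv}$ gives

$$r_{uv}\leftarrow\min\{1,(1+g-r_{vu})^+\},\qquad g=b_u(s_u)-\max_{s\ne s_u}b_u(s),\tag{2}$$

where $z^+=\max(z,0)$. Hence the new value is $1$ if $g\ge1$, it is $0$ if $g\le-1$, and it is $1-r_{vu}$ if $g=0$. This holds for any number of values per variable.

**Example 1.** *Take the complete graph on $n\ge6$ binary variables, with all edges of type $(1,1)$. The messages $r=0$ form a fixed point, since they give $g=-2$. Its assignment is all zeros, of quality $2n/\binom n2=4/(n-1)$. In contrast, the standard run has $g=n-3$, stays at $r=1$, and returns the optimum.*

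## 3 Characterizing the assignments that a run can reach

In this section we derive inequalities that an assignment must satisfy if a run approaches it. If one of them fails, we find a set of variables whose messages keep one another away from that assignment forever.

### 3.1 Messages relative to an assignment

Fix an assignment $x$, and rename the values of each variable so that $x$ is all zeros. For an edge $uv$, let $w_{uv}=\theta_{uv}(0,0)$, and let $a_{uv}$ be the value of its potential when $y_u=1$ and $y_v=0$. The interaction of the edge is

$$K_{uv}=\theta_{uv}(1,1)+w_{uv}-a_{uv}-a_{vu}.$$

Writing $K^-=(-K)^+$, non-negativity gives

$$K^-_{uv}\le(a_{uv}+a_{vu}-w_{uv})^+\le a_{uv}+a_{vu}.\tag{3}$$

For each variable $v$ we define, with sums over $u\in N(v)$,

$$W_v=\theta_v(0)+\sum_u w_{uv},\quad A_v=\sum_u a_{vu},\quad I_v=\sum_u a_{uv},\quad R_v=\sum_u K^-_{uv}.$$

The change in $\theta(x)$ caused by flipping $v$ alone is

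$$\Delta_v=\Delta_v(x)=\theta_v(1)+A_v-W_v.$$

A quantity applied to a set denotes its sum over that set, as in $W(S)=\sum_{v\in S}W_v$. For $S\subseteq V$, let $E_S$ be the set of edges with both ends in $S$, and $\partial S$ the set of edges with exactly one. Then

$$W(V)\le2\theta(x),\qquad A_v\le W_v+\Delta_v,\qquad R(S)=2K^-(E_S)+K^-(\partial S).\tag{4}$$

Since $\theta(y)=\theta(x)+\sum_v\Delta_vy_v+\sum_{uv}K_{uv}y_uy_v$, the set $S$ on which $x^*$ differs from $x$ satisfies

$$\theta(x^*)-\theta(x)=\Delta(S)+K^+(E_S)-K^-(E_S).\tag{5}$$

We represent each message by one number:

$$z_{uv}=q_{uv}(1)-q_{uv}(0)+a_{uv}-w_{uv},\qquad \mu_{uv}=m_{uv}(1)-m_{uv}(0)-a_{vu}+w_{uv}.$$

Let $B_v=b_v(1)-b_v(0)$. Substitution into equation 1 gives

$$z_{uv}\leftarrow\Delta_u+\sum_{i\in N(u)\setminus v}\mu_{iu},\qquad \mu_{uv}\leftarrow f_{K_{uv}}(z_{uv}),\qquad B_v=\Delta_v+\sum_{u\in N(v)}\mu_{uv},\tag{6}$$

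where $f_K(z)=\varphi(z+K)-\varphi(z)$. Here $\varphi(z)=z^+$ for max-sum and $\varphi(z)=\log(1+e^z)$ for sum-product. Every run starts from $z_{uv}=a_{uv}-w_{uv}$.

Put $\kappa=1$ for max-sum and $\kappa=1/2$ for sum-product. The slope of $\varphi$ is non-decreasing, lies in $[0,1]$, and is at least $\kappa$ on the positive axis. Therefore

$$f_K(z)\ge-K^-\ \text{ for all }K,z,\qquad f_K(z)\ge\kappa(K-s)\ \text{ if }K,s\ge0\text{ and }z\ge-s.\tag{7}$$

We first check that stable decisions are locally optimal. For untied fixed points this is a special case of [12].

**Proposition 1.** *Apply synchronous undamped max-sum updates from any initial messages, and suppose that $\limsup_tB_u^t\le0$ for every $u$. Then $\Delta_v<0$ for every $v$ with $\limsup_tB_v^t<0$. In particular, every fixed-point assignment has $\Delta_v\le0$ for all $v$.*

*Proof.* Choose $\delta>0$ such that $B_v^t\le-\delta$ for large $t$, and let $u\in N(v)$. If $K_{uv}\ge0$, every updated $\mu_{uv}$ is non-negative. Otherwise put $\rho^t=-\mu_{uv}^t$ and fix $0<\eta<\delta$. Using $f_K(z)\ge-z^+$ twice, for large $t$ we obtain

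$$\rho^{t+2}\le\big(B_u^{t+1}+(B_v^t+\rho^t)^+\big)^+\le\max\{\eta,\ \rho^t-(\delta-\eta)\}.$$

Thus $\rho^t\le\eta$ eventually. As $\eta$ is arbitrary, $\liminf_t\mu^t_{uv}\ge0$ for every neighbour $u$, and equation 6 gives $\Delta_v\le-\delta$.

For the last claim, start the updates at the fixed point. This covers the untied variables, and definition 2 covers the tied ones. $\square$

### 3.2 Sharing edges between their endpoints

The next statement is a fractional form of Hakimi's orientation theorem [18]. We include its proof by load balancing [19].

**Proposition 2.** *Consider a finite graph with edge weights $k_{ij}\ge0$ and real node demands $D_j$, in which the total weight exceeds the total demand. Then there are a non-empty node set $C$, a number $\varepsilon>0$, and shares $\nu_{ij},\nu_{ji}\ge0$ with $\nu_{ij}+\nu_{ji}=k_{ij}$ for every edge inside $C$, such that*

$$\sum_{i\in N(j)\cap C}\nu_{ij}\ge D_j+\varepsilon\qquad\text{for all }j\in C.$$

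*Proof.* Divide every edge weight between its endpoints, and let $e_j$ be the amount that $j$ receives minus $D_j$. Choose a division that minimizes $\sum_je_j^2$. Since $\sum_je_j>0$, the number $\varepsilon=\max_je_j$ is positive. Let $C$ be the set of nodes attaining it. A node of $C$ receives nothing from an edge leaving $C$, because otherwise moving a small amount to the other endpoint would decrease the sum of squares. $\square$

### 3.3 A necessary condition for arbitrary runs

**Definition 3** (Supported assignment). *A run supports $x$ if $\inf_tB_v^t\le0$ for every $v$. The standard run supports $x$ at both parities if this holds separately along odd $t$ and along even $t$.*

A run supports every assignment that maximizes its beliefs at some step or in the limit.

**Proposition 3.** *If a run of max-sum or sum-product supports $x$, then for every $S\subseteq V$,*

$$\kappa\sum_{uv\in E_S}(K_{uv}-w_{uv})^+\le R(S)-\Delta(S).\tag{8}$$

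*Proof.* Suppose that equation 8 fails. Apply proposition 2 to $\langle S,E_S\rangle$ with weights $\kappa(K_{uv}-w_{uv})^+$ and demands $R_v-\Delta_v$. Set $\nu=0$ on all edges of $G$ that are not inside $C$. We claim that throughout the run, for every $v\in C$ and $u\in N(v)$,

$$z_{vu}\ge-\max(\nu_{uv},w_{uv}),\qquad \mu_{uv}\ge\nu_{uv}-K^-_{uv}.\tag{9}$$

Assume the bounds on $z$, and recompute $\mu_{uv}$. If $\nu_{uv}=0$, its bound follows from the first part of equation 7. Otherwise $u\in C$ and $K_{uv}>w_{uv}$, so the second part gives

$$f_{K_{uv}}(z_{uv})\ge\kappa\big(K_{uv}-\max(\nu_{vu},w_{uv})\big)\ge\kappa(K_{uv}-w_{uv})-\nu_{vu}=\nu_{uv}.$$

Now assume the bounds on $\mu$, and recompute $z_{vu}$. By equation 6 the result is at least

$$\Delta_v-R_v+\sum_{i\in N(v)\setminus u}\nu_{iv}\ge\varepsilon-\nu_{uv}.$$

The initial values $z_{vu}=a_{vu}-w_{uv}$ satisfy their bounds, and hence so do the initial $\mu_{uv}$. Convex combinations preserve lower bounds, so equation 9 holds at every step. It implies $B_v\ge\varepsilon$ at every step for all $v\in C$, so the run does not support $x$. $\square$

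### 3.4 A necessary condition for the standard run

Proposition 3 charges for the initialization, through $w$, and also for the negative interactions, through $R$. In the standard run these losses occur at different iterations and need not be added. To exploit this we use the bipartite double cover of $G$, a known device for studying synchronous updates [20]. Put $M_v=\max(W_v,A_v)$.

**Proposition 4.** *If the standard max-sum run supports $x$ at both parities, then for every $S\subseteq V$,*

$$2K^+(E_S)\le M(S)+I(S)+R(S)-2\Delta(S).\tag{10}$$

*Proof.* Form a graph with nodes $(v,t)$, where $v\in S$ and $t$ is read modulo $2$. Each edge $uv\in E_S$ gives the two edges joining $(u,t)$ to $(v,t+1)$, both of weight $K^+_{uv}$. The demands are

$$D_{v,0}=R_v-\Delta_v,\qquad D_{v,1}=M_v+I_v-\Delta_v.$$

By equation 3, $R_v\le A_v+I_v$. Hence both demands are at least $R_v-\Delta_v$.

If equation 10 fails, proposition 2 provides $C$ and $\varepsilon$. For $(v,t)\in C$ and $u\in N(v)$, let $\nu^t_{uv}$ be the share that $(v,t)$ receives from its edge to $(u,t+1)$, or zero if $(u,t+1)\notin C$. We claim that for all $t\ge1$, all $(v,t)\in C$ and all $Q\subseteq N(v)$,

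$$\Delta_v+\sum_{u\in Q}\mu^t_{uv}\ge\sum_{u\in Q}\nu^t_{uv}-D_{v,t}.\tag{11}$$

For $t=1$ we have $\mu^1_{uv}=f_{K_{uv}}(a_{uv}-w_{uv})$. If $K_{uv}\ge0$, this is at least $K_{uv}-w_{uv}$ by equation 7. If $K_{uv}<0$, it is at least $-a_{uv}$, because $f_K(z)\ge-z^+$. In both cases

$$\mu^1_{uv}\ge K^+_{uv}-w_{uv}-a_{uv}\ge\nu^1_{uv}-w_{uv}-a_{uv}.$$

Summing over $Q$ loses at most $W_v+I_v\le M_v+I_v$, which proves equation 11 for $t=1$.

Assume the claim at time $t$, and let $(v,t+1)\in C$ and $u\in N(v)$. If $\nu^{t+1}_{uv}>0$, then $(u,t)\in C$ and $K_{uv}>0$. Equation 11 at $(u,t)$, with $Q=N(u)\setminus v$, gives $z^t_{uv}\ge\varepsilon-\nu^t_{vu}$. Equation 7 then gives

$$\mu^{t+1}_{uv}\ge K_{uv}-\nu^t_{vu}=\nu^{t+1}_{uv}.$$

If $\nu^{t+1}_{uv}=0$, we use $\mu^{t+1}_{uv}\ge-K^-_{uv}$ instead. Summing over $Q$ loses at most $R_v$, which proves the claim at time $t+1$.

Taking $Q=N(v)$ shows that $B^t_v\ge\varepsilon$ whenever $(v,t)\in C$. Since $C$ is non-empty, this contradicts the hypothesis. $\square$

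## 4 Quality guarantees independent of the MRF structure

We now turn these conditions into quality guarantees. We treat the standard run first, then arbitrary runs and sum-product, and finally the settings in which no constant guarantee exists.

### 4.1 The standard run

**Theorem 5.** *For any binary pairwise MRF with non-negative potentials, every assignment $x$ that the standard max-sum run supports at both parities satisfies*

$$\theta(x^*)\le3\,\theta(x)+\sum_{v\in V}\Delta_v(x)^+.\tag{12}$$

*In particular, if the run converges, every fixed-point assignment $x^{MS}$ of its limit satisfies*

$$\theta(x^{MS})\ge\frac13\,\theta(x^*).\tag{13}$$

*No larger constant is valid in equation 13.*

*Proof.* Let $S$ be the set on which $x^*$ differs from $x$. Equations 5 and 10, with the expression for $R(S)$ in equation 4, give

$$2\big(\theta(x^*)-\theta(x)\big)\le M(S)+I(S)+K^-(\partial S).$$

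Bound each term of $K^-(\partial S)$ by $a_{uv}+a_{vu}$, and count how often an entry $a_{uv}$ then occurs in the last two sums. If $u\in S$, it occurs once: in $I_v$ when $v\in S$, and in the boundary term otherwise. If $u\notin S$, it occurs at most twice. Hence

$$2\big(\theta(x^*)-\theta(x)\big)\le M(S)+A(S)+2A(V\setminus S)\le2M(V).$$

By equation 4, $M(V)\le2\theta(x)+\sum_v\Delta_v^+$, which proves equation 12.

A convergent run supports $x^{MS}$ at both parities, and $\Delta_v(x^{MS})\le0$ by proposition 1. This proves equation 13. Example 2 proves tightness. $\square$

**Example 2.** *Let $k\ge2$, and build an indicator MRF on three groups $X,Y,T$ of $\ell=4k+2$ variables each. Partition the complete bipartite graph between $X$ and $Y$ into $\ell$ perfect matchings. Give $k$ matchings each of the types $(0,0)$, $(0,1)$ and $(1,0)$, and give the other $k+2$ type $(1,1)$. The first coordinate refers to $X$. Join $X$ to $T$ by a $2k$-regular bipartite graph of type $(1,1)$.*

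*By equation 2, all messages of the standard run have $r\in\{0,1\}$. The table lists the edge types that carry $r=1$, with a dot standing for either value, and the resulting differences $B=b(1)-b(0)$.*

| $t$ | $X\to Y$ | $Y\to X$ | $X\to T$ | $T\to X$ | $B_X$ | $B_Y$ | $B_T$ |
|---|---|---|---|---|---|---|---|
| 1 | all | all | all | all | $2k$ | $0$ | $2k-2$ |
| 2 | $(1,\cdot)$ | none | all | all | $2k-2$ | $0$ | $2k-2$ |
| 3 | $(1,\cdot)$ | $(0,\cdot)$ | all | all | $-2$ | $0$ | $2k-2$ |
| 4 | $(0,\cdot)$ | $(0,\cdot)$ | none | all | $-2$ | $-2$ | $-2$ |
| $\ge5$ | $(0,\cdot)$ | $(\cdot,0)$ | none | none | $-2$ | $-2$ | $-2$ |

*The run reaches an untied fixed point whose assignment is all zeros, of value $(k+6)\ell$. The all-ones assignment has value $(3k+2)\ell$. Thus the quality is at most $(k+6)/(3k+2)$, which tends to $1/3$.*

Equation 13 also holds when only the decisions converge. If the beliefs eventually prefer $x$ by some fixed positive margin, proposition 1 still removes the last term of equation 12. For rational potentials any strict preference has such a margin, since all $B^t_v$ share a common denominator.

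### 4.2 Arbitrary schedules and damping

Implementations of max-sum often damp their messages, and distributed ones may have no common clock. The next result allows both, even if an adversary chooses the updates.

**Theorem 6.** *For any binary pairwise MRF with non-negative potentials, every assignment $x$ supported by a max-sum run satisfies*

$$\theta(x^*)\le4\,\theta(x)+\sum_{v\in V}\Delta_v(x).\tag{14}$$

*In particular, if the run converges, every fixed-point assignment of its limit has $\theta(x^{MS})\ge\frac14\theta(x^*)$. No larger constant is valid for all runs.*

*Proof.* Let $S$ be as before. Proposition 3 gives $K^+(E_S)\le w(E_S)+R(S)-\Delta(S)$. Substituting into equation 5 and using equations 3 and 4, we obtain

$$\theta(x^*)-\theta(x)\le w(E_S)+K^-(E_S)+K^-(\partial S)\le\theta(x)+A(V)\le3\theta(x)+\Delta(V).$$

Proposition 1 gives the bound at convergence, and example 3 proves tightness. $\square$

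**Example 3.** *Let $k\ge4$ be even and $\ell=3k+1$. Build an indicator MRF on $X=\mathbb Z_\ell$ and a second group $T$ of size $\ell$. Give the edge $(i,i+d)$ type $(1,0)$ for $1\le d\le k$, and type $(0,0)$ for $k<d\le3k/2$. Join $X$ to $T$ by a $2k$-regular bipartite graph of type $(1,1)$.*

*Initially $B_X=k-2$ and $B_T=2k-2$. Apply equation 2 simultaneously to both messages of every edge of type $(1,0)$, which gives $B_X=-2$. Next apply it to the messages from $X$ to $T$, which gives $B_T=-2$. Finally apply it to all messages. This leaves $B_X=B_T=-2$, so the result is a fixed point. Its assignment has value $(k/2+4)\ell$, whereas all ones has value $2k\ell$. The ratio tends to $1/4$.*

Equation 14 applies to every iterate of every run. Hence, even in an oscillating run, any decoded assignment that no single flip improves has quality at least $1/4$. By example 1, local optimality alone gives no such guarantee.

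### 4.3 The sum-product algorithm

At a sum-product fixed point, normalize the messages so that $\sum_{y_u}e^{q_{uv}(y_u)}=1$ and $m_{uv}$ equals its update exactly. Then $m_{uv}\ge0$. The Bethe estimate of $\log Z$ is $\Phi=\sum_vF_v-\sum_{uv\in E}F_{uv}$, where

$$F_v=\log\sum_{y_v}e^{b_v(y_v)},\qquad F_{uv}=\log\sum_{y_u,y_v}e^{q_{uv}(y_u)+\theta_{uv}(y_u,y_v)+q_{vu}(y_v)}.$$

Let $\tau_v$ and $\tau_{uv}$ be the distributions proportional to the terms of these sums. At a fixed point, $\Phi$ also equals the sum of the expected potentials under $\tau$, plus the entropies of the $\tau_v$, minus the mutual informations of the $\tau_{uv}$ [21, chapter 14].

**Theorem 7.** *For any binary pairwise MRF with non-negative potentials, the limit of any convergent sum-product run satisfies*

$$\frac1{16}\log Z\le\Phi\le4\log Z.\tag{15}$$

*Proof.* By its second expression, $\Phi$ is at most $n\log2$ plus the sum of the maxima of all potentials. By Jensen's inequality, $\log Z$ is at least $n\log2$ plus the sum of their averages. Each maximum is at most four times the average, which gives the upper bound.

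For the lower bound, let $x$ maximize the limiting beliefs, and let $S$ be the set on which $x^*$ differs from $x$. Proposition 3 with $\kappa=1/2$, together with equations 4 and 5, gives

$$\theta(x^*)\le\theta(x)-\Delta(S)+w(E_S)+3K^-(E_S)+2K^-(\partial S).$$

We expand the right side potential by potential, using equation 3. For an edge $uv$, abbreviate $w=w_{uv}$ and $s=a_{uv}+a_{vu}$. An edge in $E_S$ contributes at most $4w-s+3(s-w)^+$. An edge in $\partial S$ contributes at most $2w+2(s-w)^+$, and any other edge contributes $w$. Hence

$$\theta(x^*)\le2\sum_v\theta_v(0)+\sum_{uv\in E}\max(4w,\,w+2s).\tag{16}$$

Next we bound $w$ and $s$ by the limiting messages. Put $\alpha=e^{m_{uv}(0)}$, $\beta=e^{m_{vu}(0)}$ and $\pi=e^{q_{uv}(0)}$. Since $b_u(0)\ge b_u(1)$, we have $\pi\beta\ge(1-\pi)e^{m_{vu}(1)}\ge1-\pi$. Thus $\pi\ge1/(1+\beta)$, and

$$e^{m_{uv}(y_v)}\ge \pi e^{\theta_{uv}(0,y_v)}+1-\pi\ge\frac{\beta+e^{\theta_{uv}(0,y_v)}}{1+\beta}.$$

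For $y_v=0$ this reads $\alpha+\alpha\beta\ge\beta+e^w$. Adding the same inequality with $u$ and $v$ exchanged gives $\alpha\beta\ge e^w$. For $y_v=1$ the numerator is at least $2\sqrt{\beta e^{a_{vu}}}$ and the denominator is at most $2\beta$, so $a_{vu}\le2m_{uv}(1)+m_{vu}(0)$.

Writing $P_j=m_{uv}(j)+m_{vu}(j)$, we have shown that $w\le P_0$ and $s\le P_0+2P_1$. Each edge term in equation 16 is therefore at most $4(P_0+P_1)$, and

$$\log Z\le n\log2+\theta(x^*)\le n\log2+4\sum_v\big(b_v(0)+b_v(1)\big)\le8\sum_vF_v.\tag{17}$$

The last step uses $b_v(0)+b_v(1)\le2F_v-2\log2$.

Finally, $\tau_v=e^{q_{vu}+m_{uv}-F_{uv}}$ for every neighbour $u$ of $v$. The relative entropy of $\tau_v$ with respect to $e^{q_{vu}}$ is non-negative, so $F_{uv}\le\mathbb E_{\tau_v}[m_{uv}]$. Hence $\sum_{u\in N(v)}F_{uv}\le\mathbb E_{\tau_v}[b_v]\le F_v$. Summing over $v$ gives $\sum_vF_v\le2\Phi$, and equation 17 completes the proof. $\square$

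We do not claim that the constants in equation 15 are tight. As for max-sum, the lower bound depends on the fixed point being reached.

**Example 4.** *Multiply the potentials of example 1 by $n$. On equal messages, sum-product acts as $\mu\mapsto f_n(-2n+(n-2)\mu)$. This continuous map sends $[0,1]$ into itself, so it has a fixed point there. At that fixed point $F_v\le2n+1$ and $F_{uv}\ge0$, whereas $\log Z\ge n\binom n2$. Thus $\Phi/\log Z=O(1/n)$.*

### 4.4 Settings with no constant guarantee

We conclude by showing that the assumptions on the domain, the arity and the initialization in theorem 5 are all needed.

**Proposition 8.** *For arbitrarily large $n$, there are MRFs with $n$ variables and non-negative potentials on which synchronous undamped max-sum converges to an untied fixed point of quality at most:*

1. *$8/(n-1)$, for the standard run with three-valued variables and pairwise potentials;*
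2. *$12/((n-1)(n-2))$, for the standard run with binary variables and potentials on three variables;*
3. *$4/(n-1)$, for binary variables and pairwise potentials, if the initial messages are $q_{uv}=\theta_u$.*

*Proof.* For the first claim, let $n=4k+1$, and take the indicator MRF on $\mathbb Z_n$ with values $\{0,1,2\}$. Give the edge $(i,i+d)$ type $(1,1)$ for $1\le d\le k$, and type $(2,2)$ for $k<d\le2k$. The first beliefs are $(2,2k,2k)$, so $g=0$ in equation 2 and every $r$ changes from $1$ to $0$. The beliefs become $(2,0,0)$ and nothing changes afterwards. All zeros has value $2n$, whereas all ones has value $kn$.

For the second claim, keep the unary reward $2$ at value $0$. Give every triple a potential that is $1$ when at least two of its variables equal $1$, and $0$ otherwise. A function now computes its message by maximizing over its two other variables. The first messages are constant, since setting those variables to $1$ collects the reward. Each variable then sends $(2,0)$, up to a constant. From then on every maximum is attained by setting both other variables to $0$, so the function messages remain constant. All zeros has value $2n$, whereas all ones has value $\binom n3$.

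For the third claim, this initialization places the algorithm at the fixed point $r=0$ of example 1. $\square$

These constructions and examples 2 and 3 do not depend on exact ties. Each run reaches, in finitely many steps, a fixed point at which every maximization in a message update selects only zeros. The updates are continuous in the potentials, so after a sufficiently small perturbation the same selections are made at that step. They produce messages close to the unperturbed fixed point, which lead to the same selections again. The perturbed run therefore converges to the same assignment.

## 5 Conclusions

On binary pairwise MRFs with non-negative potentials, the fixed points that max-product reaches are far better than its worst ones. Their worst-case quality over all graphs is exactly $1/3$ for the standard run, and exactly $1/4$ under arbitrary schedules and damping. The same argument gives a constant-factor guarantee for sum-product. To obtain these guarantees, an implementation only needs to send its first function messages before the unary potentials enter, or to merge those potentials into the edges.

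The guarantee for the standard run fails with three values per variable or three variables per potential. We leave open the tight constants for sum-product, and whether a fixed positive damping factor restores a constant guarantee for larger domains.
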